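# Optimal recovery of the continuous path of a jump-diffusion with stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe, at $n$ equally spaced times in $[0,1]$, the sum of a continuous Itô process $Y$ with bounded coefficients and an unknown pure jump Lévy process of activity at most $r\in(0,2)$. We find the minimax rate at which the path of $Y$ can be recovered, uniformly over the observation times and up to an unidentifiable linear function. If the squared volatility has regularity $H\in[0,1/2]$, the rate is $(\log n/n)^{(2-r)/4}$ for $H\ge r/4$ and $n^{-(2-r)(1+H)/(4+r)}$ for $H<r/4$. It is attained by thresholding pairwise differences of increments, with a threshold that in the second case depends on $r$ and $H$. With non-constant Lipschitz local volatility and one-sided stable jumps, the usual threshold estimator misses this rate by a power of $n$, and it can diverge. For jumps with a bounded stochastic intensity that is $1/2$-Hölder in mean square, we also find the minimax rate for removing the jumps above a level $n^{-\varpi}$, $0<\varpi<1/2$.

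## 1 Introduction

This paper is about splitting a discretely observed path of

$$dX_t=a_t\,dt+\sigma_t\,dW_t+dJ_t,\qquad t\in[0,1],$$

into its continuous part $Y=\int a\,dt+\int\sigma\,dW$ and its jump part $J$. The drift and the volatility are unknown stochastic processes. The law of the jumps is also unknown, and they may have infinite variation.

In finance the two components are hedged and priced differently, so one wants to know how much of a price move each of them produced. The continuous part is also what enters the likelihood of the drift (Mai, 2014).

The standard tool is the threshold method of Mancini (2009), which attributes the small increments to $Y$ and the large ones to $J$. Mancini and Renò (2011), whose preliminary version we refer to throughout, propose to rebuild the whole path of $Y$ in this way, for local volatility and arbitrary Lévy jumps, and to use it as data.

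Optimal rates have since been studied for the integrated volatility (Jacod and Reiss, 2014; Jacod and Todorov, 2014) and for finitely many jump sizes (Clément et al., 2014). For the path itself, the closest work is González Cázares and Ivanovs (2021). When $X$ is a Lévy process of activity $r$, they recover the Brownian part, up to a linear function, at essentially the rate $n^{-(2-r)/4}$. Their analysis rests on exchangeable increments, and they ask whether another structural assumption could take its place.

The problem changes when the volatility moves. Brownian noise pushes jumps across the threshold at a rate proportional to $\sigma_t^2$. With constant volatility the resulting bias is linear in time and does no harm. Otherwise it distorts the path, and it can tend to infinity. We prove the following, always for bounded drift and volatility.

- For Lévy jumps, thresholding the *differences between increments* removes this bias, up to a term governed by the regularity $H$ of $\sigma^2$ (Theorem 3.1). Neither the volatility nor the Lévy measure has to be estimated.
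- The resulting rate is minimax, and it changes at $H=r/4$ (Theorem 3.2). Below that value the rate of the Lévy case is out of reach, even when $J$ is a known symmetric stable process. This matters for rough volatility, where values near $H=0.1$ are reported (Gatheral et al., 2018).
- With non-constant Lipschitz local volatility and one-sided stable jumps, ordinary thresholding loses a power of $n$ for every threshold allowed by Mancini's condition. For $r>1$ some of these thresholds make it diverge (Theorem 3.3).
- For jumps with a sufficiently regular stochastic intensity, extrapolation over sampling frequencies removes the jumps above a level $n^{-\varpi}$, $\varpi<1/2$, at the minimax rate (Theorem 3.4).

Several ingredients have precedents. The effect of Brownian noise on the number of large increments appears in Aït-Sahalia and Jacod (2009). Jacod and Todorov (2014) symmetrize jumps by differencing adjacent increments. Our first estimator has the form of the change-point U-statistics of Csörgő and Horváth (1988). The second is a Richardson extrapolation, akin to the multi-scale method of Zhang (2006). The logarithm in the lower bound arises as in Donoho and Johnstone (1994).

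## 2 Assumptions and preliminary results

On a filtered probability space satisfying the usual conditions, let $X=X_0+Y+J$, where

$$Y_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad J_t=\int_0^t\!\!\int_{|z|\le1}z\,\tilde\mu(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,\mu(ds,dz).$$

The jump measure $\mu$ has compensator $\lambda_t(z)\nu(dz)dt$, with $\nu$ a Lévy measure and $\lambda$ predictable, and $\tilde\mu$ is the compensated measure. The case of Lévy jumps is $\lambda\equiv1$. We write:

- $\delta=1/n$, $t_i=i\delta$, $\Delta_iZ=Z_{t_i}-Z_{t_{i-1}}$ and $\Delta Z_t=Z_t-Z_{t-}$;
- $c_t=\sigma_t^2$ and $V(u)=\int(z^2\wedge u^2)\nu(dz)$;
- $E_s$ and $P_s$ for expectation and probability given $\mathcal F_s$.

The data are $X_{t_0},\dots,X_{t_n}$. Fix $A\ge2$, $H\in[0,1/2]$ and $r\in(0,2)$.

**Assumption 2.1** *The processes $a,\sigma$ are progressively measurable, and $|a|$, $c$, $\lambda$ and $V(1)$ are at most $A$. For $s<t$ there is a random variable $\zeta_{s,t}$ with $E\zeta_{s,t}^2\le A(t-s)$ such that*

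$$|c_t-c_s|\le A(t-s)^H+\zeta_{s,t},\qquad \sup_z|\lambda_t(z)-\lambda_s(z)|\le\zeta_{s,t}.$$

**Assumption 2.2** *$V(u)\le Au^{2-r}$ for $0<u\le1$.*

For $H=0$ the volatility is only required to be bounded. For $A$ large enough, $H=1/2$ covers bounded Lipschitz local volatilities, and any bounded $c$ that is an Itô semimartingale with bounded characteristics. The volatility may vanish, and it may depend on $W$ and $J$ in any adapted way.

We denote by $\mathcal P(r,H)$ the models satisfying both assumptions, and by $\mathcal P_L(r,H)$ those with $\lambda\equiv1$. Constants $C$ do not depend on $n$, on the threshold, or on the model within its class.

Doubling $\nu$ on $[1/2,1]$ changes the compensator. After adjusting $a$, this gives an equivalent law for $X$ in which a linear function has moved from $J$ to $Y$. We therefore measure errors by

$$\|f\|_n=\inf_{\gamma\in\mathbb R}\ \max_{0\le k\le n}|f(t_k)-\gamma t_k|.$$

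The usual threshold estimator is $\tilde Y_{t_k}=\sum_{i\le k}\Delta_iX\,I_{\{|\Delta_iX|\le u\}}$. For comparison, we recall what is known about it.

**Proposition 2.3** (González Cázares and Ivanovs, 2021, Theorem 4) *Let $X$ be a Lévy process with $\sigma>0$ and Blumenthal–Getoor index $\beta^*$, and let $u=n^{-1/2}\log n$. Then $n^{(2-q)/4}\|\tilde Y-Y\|_n\to0$ in probability for every $q\in(\beta^*,2]$.*

Fix an integer $p\ge1$; until Section 3.2, $p=1$. Fix also an odd $C^\infty$ function $g_1$, supported in $[-2,2]$, with $g_1(x)=x$ on $[-1,1]$.

**Definition 2.4** *A threshold $u$ is admissible if $C_0\sqrt{\delta\log n}\le u\le1$, where $C_0=C_0(A,p)$ is a sufficiently large constant. For such $u$ we set $g(x)=g_u(x)=ug_1(x/u)$ and*

$$\rho^2=V(u)+\delta,\qquad \eta=\frac{\delta\rho^2}{u^2},\qquad \beta=\eta+\frac{\delta^H\eta+\sqrt{\delta\eta}}u .$$

The functions $g'-1$ and $g''$ vanish on $[-u,u]$, and $|g^{(j)}|\le C_ju^{1-j}$.

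**Lemma 2.5** *Let Assumption 2.1 hold, let $u$ be admissible and $0\le t-s\le p\delta$. Then*

$$E_s[(J_t-J_s)^2\wedge u^2]\le C\delta V(u),\qquad P_s(|Y_t-Y_s|>u/8)\le C\delta^4,$$

$$E_s[(X_t-X_s)^2\wedge u^2]\le C\delta,\qquad P_s(|X_t-X_s|>u/4)\le C\eta .$$

*Moreover, any event $B$ with $P(B)\le C\eta$ satisfies*

$$E\big[(1+u^{-1}|c_t-c_s|)I_B\big]\le C\beta. \tag{2.1}$$

*Proof.* A jump larger than $u$ occurs in $(s,t]$ with conditional probability at most $C\delta V(u)/u^2$. In its absence, $J_t-J_s$ equals a martingale increment of variance at most $C\delta V(u)$ plus a drift. By Cauchy–Schwarz the square of that drift is at most

$$C\delta^2\Big(\int_{u<|z|\le1}|z|\,\nu(dz)\Big)^2\le C\delta^2V(u)/u^2\le C\delta V(u).$$

This gives the first bound. The second is the exponential inequality for continuous martingales, and it fixes $C_0$. The next two follow from these and Markov's inequality. Finally, (2.1) follows from Assumption 2.1 and Cauchy–Schwarz. ∎

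Let $\mathcal A_s$ be the generator with coefficients frozen at time $s$ and without the drift $a$:

$$\mathcal A_sf(y)=\tfrac12c_sf''(y)+\int\big[f(y+z)-f(y)-zf'(y)I_{\{|z|\le1\}}\big]\lambda_s(z)\nu(dz).$$

On an extension of the space, let $Z$ be, conditionally on $\mathcal F_1$, a Lévy process with generator $\mathcal A_s$. It obeys the bounds of Lemma 2.5. For $s\le v\le t$ set $S_v=X_v-X_s+Z_{t-v}$.

**Lemma 2.6** *If $f$ is smooth and bounded with bounded derivatives, and possibly $\mathcal F_s$-measurable, then*

$$E_sf(X_t-X_s)=e^{(t-s)\mathcal A_s}f(0)+\int_s^tE_s\big[a_vf'(S_v)+(\mathcal A_v-\mathcal A_s)f(S_v)\big]dv .$$

*Proof.* Apply Itô's formula to $v\mapsto e^{(t-v)\mathcal A_s}f(X_v-X_s)$, and use that all the operators commute with translations. ∎

## 3 Nonparametric estimation of the continuous path

### 3.1 The case of Lévy jumps

An increment of $J$ may be very skewed, but the difference of two increments is symmetric. It stays symmetric when independent centred Gaussian variables of any variances are added. This suggests the estimator

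$$\hat Y_{t_k}=\frac1n\sum_{i\le k<j}g(\Delta_iX-\Delta_jX). \tag{3.1}$$

Replacing each summand by $\Delta_iY-\Delta_jY$ gives exactly $Y_{t_k}-t_kY_1$. Set

$$\psi_n=\max\Big\{\Big(\frac{\log n}n\Big)^{\frac{2-r}4},\ n^{-\frac{(2-r)(1+H)}{4+r}}\Big\}.$$

For large $n$, the second term is the larger exactly when $H<r/4$.

**Theorem 3.1** *Let $\lambda\equiv1$ and let Assumption 2.1 hold. For every admissible $u$,*

$$E\max_k\big|\hat Y_{t_k}-(Y_{t_k}-t_kY_1)\big|\le C\big(\rho+\delta^{1+H}\rho^2u^{-3}\big). \tag{3.2}$$

*In particular, for $u=\max\{C_0\sqrt{\delta\log n},\ \delta^{2(1+H)/(4+r)}\}$ and $n$ large,*

$$\sup_{\mathcal P_L(r,H)}E\|\hat Y-Y\|_n\le C\psi_n .$$

*Proof.* For $i<j$ set $e_{ij}=g(\Delta_iX-\Delta_jX)-\Delta_iY+\Delta_jY$, so that the error is $n^{-1}\sum_{i\le k<j}e_{ij}$. Since

$$|g(y+z)-y|\le C(|z|\wedge u)+C|y|I_{\{|y|>u\}}, \tag{3.3}$$

Lemma 2.5 gives $Ee_{ij}^2\le C\delta\rho^2$.

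*Step 1. Centring in the later increment.* Let $d_{ij}=e_{ij}-E_{t_{j-1}}e_{ij}$. Then $\sum_{i\le k<j}d_{ij}=U_k-U_k'$, where

$$U_k=\sum_{i\le k}\sum_{j>i}d_{ij},\qquad U'_k=\sum_{j\le k}\sum_{i<j}d_{ij}.$$

Terms with different $j$ are orthogonal. Hence $U'$ is a martingale with $EU_n'^2\le Cn^2\rho^2$, and $E(U_l-U_k)^2\le C(l-k)^2\rho^2$.

There are at most $n2^{-m}$ dyadic blocks of length $2^m$. The largest increment of $U$ over them therefore has $L^2$ norm at most $C\sqrt n\,2^{m/2}\rho$. Summing over $2^m\le n$, and applying Doob's inequality to $U'$, gives

$$n^{-1}E\max_k|U_k-U'_k|\le C\rho .$$

*Step 2. Freezing the later increment.* Let $N$ be standard normal and $J'$ a copy of $J$, independent of each other and of everything else. For $\theta\in[0,A]$ define

$$G(x,\theta)=Eg\big(x-\sqrt{\theta\delta}\,N-J'_\delta\big).$$

Apply Lemma 2.6 on $(s,t]=(t_{j-1},t_j]$ to $f(y)=g(\Delta_iX-y)$. It gives

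$$E_se_{ij}=G(\Delta_iX,c_s)-\Delta_iY+R_{ij},$$

$$R_{ij}=\int_s^tE_s\Big[a_v(1-g')(\Delta_iX-S_v)+\tfrac12(c_v-c_s)g''(\Delta_iX-S_v)\Big]dv .$$

The expression in brackets vanishes unless $|\Delta_iX-S_v|>u$, which has probability at most $C\eta$. By (2.1), $E|R_{ij}|\le C\delta\beta$, so these terms contribute at most $C\beta$.

The variables $c_{t_{j-1}}$ may depend on $\Delta_iX$. We handle this by bounding what remains of the error by

$$\sup_{0\le\theta\le A}\ \max_k\Big|\sum_{i\le k}\big(G(\Delta_iX,\theta)-\Delta_iY\big)\Big|. \tag{3.4}$$

*Step 3. Symmetry.* Now let $(s,t]=(t_{i-1},t_i]$. The variable $Z_\delta-\sqrt{\theta\delta}N-J'_\delta$ is conditionally symmetric and $g$ is odd. Hence

$$e^{\delta\mathcal A_s}G(\cdot,\theta)(0)=0\qquad\text{for all values of }c_s\text{ and }\theta .$$

By Lemma 2.6, with $S'_v=S_v-\sqrt{\theta\delta}N-J'_\delta$,

$$E_s[G(\Delta_iX,\theta)-\Delta_iY]=\int_s^tE_s\Big[a_v(g'-1)(S_v')+\tfrac12(c_v-c_s)g''(S'_v)\Big]dv .$$

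For every $\theta$, the bracket vanishes outside the event $\{|S_v|+\sqrt{A\delta}|N|+|J'_\delta|>u\}$, whose probability is at most $C\eta$. By (2.1) the conditional means contribute at most $C\beta$ to the expectation of (3.4).

Let $M_k(\theta)$ be the martingale left after subtracting them. By (3.3) and Jensen's inequality, $EM_n(0)^2\le C\rho^2$. The heat equation gives $\partial_\theta G(x,\theta)=\frac\delta2Eg''(x-\sqrt{\theta\delta}N-J'_\delta)$, so

$$E(\partial_\theta M_n(\theta))^2\le Cn\delta^2u^{-2}\eta\le C\rho^2 .$$

Since $|M_k(\theta)|\le|M_k(0)|+\int_0^A|\partial_\theta M_k|\,d\theta$, Doob's inequality gives $E\sup_\theta\max_k|M_k(\theta)|\le C\rho$.

The total is at most $C(\rho+\beta)$. As $\eta\le C\rho$ and $\sqrt{\delta\eta}/u\le\rho$, this proves (3.2). Under Assumption 2.2 we have $\rho^2\le Cu^{2-r}$, and the stated threshold satisfies $\delta^{1+H}u^{-1-r}\le u^{1-r/2}\le C\psi_n$. ∎

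**Remarks.** With $u=\delta^{1/3}$, the estimator is consistent for every Lévy measure and all bounded $a$ and $\sigma$. For $H=1/2$ the bound is $C\rho$, so the single threshold $C_0\sqrt{\delta\log n}$ attains $\psi_n$ for all $r$.

If the path of $c$ is $\mathcal F_0$-measurable, the bound is again $C\rho$, however rough $c$ is. Indeed, in Lemma 2.6 one can then give $Z_{t-v}$ the Gaussian variance $\int_v^tc$, and the terms in $c_v-c_s$ disappear. Roughness matters only when the volatility responds to the path. The next theorem shows that the loss is then unavoidable.

**Theorem 3.2** *Let $A$ be large enough, depending on $r$. There is $\varepsilon_0>0$ such that*

$$\liminf_n\ \inf_{\check Y}\ \sup_{\mathcal P_L(r,H)}P\big(\|\check Y-Y\|_n\ge\varepsilon_0\psi_n\big)\ge\tfrac13,$$

*where the infimum is over all estimators. This holds even if $a=0$, $1\le c\le2$ and $\nu(dz)=|z|^{-1-r}dz$ are known.*

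*Proof.* Take these $a$ and $\nu$, and write $\nu$ also for the density. Let $k=\lfloor n/2\rfloor$ and

$$D(f)=f(t_k)-t_kf(1)-(1-t_k)f(0)=\sum_i\omega_i\Delta_if .$$

Then $|\omega_i|\ge1/3$ and $|D(f)|\le2\|f\|_n$. It suffices to bound from below the error in estimating $D(Y)$. Let $P_0$ be the model with $c\equiv1$.

*Step 1. The first term of $\psi_n$.* Work under $P_0$ with $u=\frac{2-r}{12}\sqrt{\delta\log n}$. The jumps with size in $[u,2u]$ have intensity $\ell\asymp u^{-r}$.

Reveal to the statistician the rest of $J$, and everything in the intervals containing two or more such jumps. In each other interval reveal a number $z_i$: the size of the jump if there is one, and an independent variable with the same law if there is none. What is left of the observation is

$$\xi_i=\Delta_iW+\epsilon_iz_i,\qquad \epsilon_i\in\{0,1\}.$$

Given all this, the $\epsilon_i$ are independent. Their success probabilities $\pi_i$ have odds $\ell\delta\exp\{(\xi_iz_i-z_i^2/2)/\delta\}$. Set $\pi_i=0$ in the fully revealed intervals.

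With probability tending to one, all $|\xi_i|\le3\sqrt{\delta\log n}$. The odds are then at most $\ell\delta\,n^{1-r/2}\to0$, so $\pi_i\le1/2$. The $\pi_i$ are independent, lie in $[0,1]$, and satisfy $E\sum\pi_i\sim\ell$. Thus $\sum\pi_i\ge\ell/2$ with probability tending to one.

Now $D(Y)$ is a known quantity minus $\sum\omega_iz_i\epsilon_i$. By Lemma 5.2 with $l=u/4$, any estimator lies within $\varepsilon u\sqrt\ell$ of it with probability at most $C\varepsilon+o(1)$. Since $u\sqrt\ell\asymp(\delta\log n)^{(2-r)/4}$, this settles the case $H\ge r/4$.

*Step 2. A volatility that responds to jumps.* Let $H<r/4$. For a small fixed $\varepsilon>0$ set

$$u=\delta^{2(1+H)/(4+r)},\qquad b=\varepsilon u^{1-r/2}=\varepsilon\delta^{1+H}u^{-1-r}.$$

Then $u/\sqrt\delta$ is a positive power of $n$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $I=[\sqrt\delta,2u]$, equal to $1$ on $[2\sqrt\delta,u]$, and with $|\chi^{(j)}(z)|\le C_jz^{-j}$. Define

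$$\kappa(z)=\sqrt{2b}\,z^{(1+r)/2}\chi(z),\qquad m=\tfrac12\kappa^2\nu=b\chi^2 .$$

We have $\kappa^2\le C\varepsilon\delta^{1+H}$. From $b\le\delta^{(2-r)/(4+r)}$ we also get

$$b\,\delta^{(r-1)/2}\le\delta^{\frac{r+r^2}{2(4+r)}},\qquad b^4\delta^{(3r-4)/2}\le\delta^{\frac{3r^2}{2(4+r)}}. \tag{3.5}$$

In particular $\sup_{z\in I}bz^{r-1}$ is bounded by a constant times a positive power of $\delta$.

Call a jump *active* if its size lies in $I$ and it occurs in the first half of an interval $(t_{i-1},t_i]$ with $i\le k$. Let $\varphi$ be a Lipschitz probability density supported in $[1/2,1]$. The model $P_1$ has

$$c_t=1+\delta^{-1}\varphi\Big(\frac{t-t_{i-1}}\delta\Big)\sum\kappa^2(\Delta J_s),\qquad t\in(t_{i-1},t_i].$$

The sum is over the first $K$ active jumps of the interval, where $K>2/(2-r)$ is a fixed integer. This $c$ is adapted. It satisfies $0\le c-1\le C\varepsilon\delta^H$ and has Lipschitz constant at most $C\varepsilon\delta^{H-1}$. So $P_1\in\mathcal P_L(r,H)$ and $c\le2$ for small $\varepsilon$.

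The probability that some interval has more than $K$ active jumps is at most $n(C\delta^{1-r/2})^{K+1}\to0$. Otherwise, given $J$, the $\Delta_iY$ are independent centred Gaussians with variance $\delta+\sum\kappa^2(\Delta J_s)$, the sum running over all active jumps of the interval.

Up to $o(1)$ in total variation, we can therefore represent $P_1$ at the observation times as

$$X=X_0+W+J^*,\qquad Y=W+J^*-J. \tag{3.6}$$

Here $J^*$ is obtained from $J$ by moving each active jump $z$ to $z+\kappa(z)N$, with an independent standard normal $N$ for each jump. At a further cost $o(1)$ we condition each $N$ on $|N|\le\log n$, and we put $\varsigma=EN^2\to1$.

*Step 3. The two laws of the data are close.* During the active times, the jumps of $J^*$ have the intensity $\nu^*$ of Lemma 5.1. It equals $\nu$ outside $I$, and on $I$

$$\nu^*(x)=\nu(x)+\varsigma m''(x)+O\big(b^2x^{r-3}\big).$$

The point of the construction is that $m$ is constant on $[2\sqrt\delta,u]$. Elsewhere $|m''(x)|\le Cbx^{-2}$. By (3.5),

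$$\int_{2\sqrt\delta}^{2u}\frac{(\nu^*-\nu)^2}{\nu}\le Cb^2u^{r-2}+Cb^4\int_{\sqrt\delta}^{1}x^{3r-5}dx\le C\varepsilon^2+o(1).$$

The total variation distance between two Poisson random measures is at most the $L^2$ distance between the square roots of their intensities. So replacing $\nu^*$ by $\nu$ on $(2\sqrt\delta,2u]$ costs at most $C\varepsilon+o(1)$.

On $[\sqrt\delta,2\sqrt\delta]$ the measure $|\nu^*-\nu|$ has mass at most $Cb/\sqrt\delta$, again by (3.5). Compare each of the two intensities there with $\nu\wedge\nu^*$. The excess adds to each increment a Poisson number of jumps, with mean $q\le Cb\sqrt\delta$ and sizes at most $2\sqrt\delta$.

The probability that some increment receives two of them is at most $nq^2\to0$. Adding one such jump, with probability at most $q$, to an $N(0,\delta)$ variable gives a $\chi^2$ divergence at most $e^4q^2$. Over all increments the divergence is at most $(1+e^4q^2)^n-1\to0$. Adding the common independent components cannot increase the distance.

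Thus the laws of the data under $P_0$ and $P_1$ are at total variation distance at most $C\varepsilon+o(1)$.

*Step 4. The two continuous paths are far apart.* Let $u'=u/\log n$, take $g=g_{u'}$, and consider the statistic $T=\sum_i\omega_ig(\Delta_iX)$. Under $P_0$ and under (3.6), the variables $g(\Delta_iX)-\Delta_iY$ are independent and $E\Delta_iY=0$. By (3.3) and Lemma 2.5,

$$\operatorname{Var}(T-D(Y))\le Cu'^{\,2-r}+C\int\kappa^2d\nu\le Cu'^{\,2-r}+Cbu=o(b^2).$$

By symmetry, $Eg(\Delta_iX)=0$ under $P_0$, and also under (3.6) for $i>k$.

For $i\le k$, let $Z_\theta$ be the increment obtained when each active jump is moved with probability $\theta$. Differentiating in the Poisson intensity gives

$$\frac d{d\theta}Eg(Z_\theta)=\frac\delta2E\Gamma(Z_\theta),\qquad \Gamma(y)=\int E\big[g(y+z+\kappa(z)N)-g(y+z)\big]\nu(dz).$$

By Taylor's formula and the symmetry of $N$,

$$\Gamma(y)=\varsigma\int g''(y+z)m(z)\,dz+O\big(u'^{-3}b^2u^{2+r}\big).$$

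The remainder is $o(b)$, and the integral is $O(b)$, uniformly in $y$. If $|y|\le u'/2$, then for $z>0$ the function $g''(y+z)$ is supported where $m=b$. The integral is then $-bg'(y)=-b$.

Since $P(|Z_\theta|>u'/2)\to0$ uniformly in $\theta$, we get $Eg(\Delta_iX)=-\frac12\delta b(1+o(1))$ for $i\le k$. Consequently

$$D(Y)=T+o_P(b)\ \text{ under }P_0,\qquad D(Y)=T+b/8+o_P(b)\ \text{ under }P_1 .$$

An estimator cannot be within less than $b/16$ of both $T$ and $T+b/8$. By Step 3, under one of the two models it misses $D(Y)$ by at least $b/20$ with probability at least $\frac12-C\varepsilon-o(1)$. Taking $\varepsilon$ small completes the proof. ∎

We now return to ordinary thresholding in the local volatility model. The condition on $u$ below is that of Mancini (2009).

**Theorem 3.3** *Let $dX_t=a(X_t)dt+\sigma(X_t)dW_t+dJ_t$, with $a$ bounded, $\sigma$ bounded and Lipschitz, and $J$ a Lévy process with $\nu(dz)=z^{-1-r}I_{\{z>0\}}dz$. Let $u\to0$ and $u^2/(\delta\log n)\to\infty$, and set*

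$$e_n=u^{1-r/2}+\delta u^{-1-r}.$$

*On the event that $t\mapsto\sigma^2(X_t)$ is not almost everywhere constant, both $\|\tilde Y-Y\|_n/e_n$ and its reciprocal are bounded in probability.*

**Remarks.** We always have $e_n\ge n^{-(2-r)/(4+r)}$, whereas (3.1) attains $(\log n/n)^{(2-r)/4}$ in this model. For $u=\delta^\varpi$ with $1/(1+r)<\varpi<1/2$, the error of $\tilde Y$ tends to infinity, even after the best linear correction. The approximation of $Y$ used in the proof of Theorem 3.7 of Mancini and Renò therefore fails for general Lévy jumps.

*Proof.* Let $f(x)=xI_{\{|x|\le u\}}$, and let $q_\theta$ be the density of $\sqrt{\theta\delta}N+J_\delta$ for $0\le\theta\le\sup\sigma^2$.

We use the following classical facts (Zolotarev, 1986, Section 2.5). The stable density of $J_1$ is smooth with bounded derivatives. At $+\infty$, it and its derivative are asymptotic to $x^{-1-r}$ and $-(1+r)x^{-2-r}$. At $-\infty$ both decay faster than any power.

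The law of $J_\delta$ is that of $\delta^{1/r}J_1$ shifted by $o(u)$. Also $\sqrt\delta N=o(u)$ outside an event whose probability is smaller than every power of $\delta$. Hence, uniformly in $\theta$ and $x\in[u/4,4u]$,

$$q_\theta(x)\sim\delta x^{-1-r},\qquad q'_\theta(x)\sim-(1+r)\delta x^{-2-r}, \tag{3.7}$$

while $q_\theta(-x)$ and $q_\theta'(-x)$ are smaller than every power of $\delta$.

*Step 1. Freezing the volatility.* Let $y_i=\sigma(X_{t_{i-1}})\Delta_iW$, $\xi_i=y_i+\Delta_iJ$ and $R_i=\Delta_iX-\xi_i$. Then $ER_i^2\le C\delta^2$. We claim that, with probability tending to one, for all $i$,

$$|\xi_i|\wedge|\Delta_iX|\le u\quad\Longrightarrow\quad|R_i|\le\epsilon:=u\sqrt\delta\log n .$$

With probability tending to one, every $|y_i|$ and the oscillation of $Y$ on every interval are at most $u$. The premise then gives $|\Delta_iJ|\le2u$.

Since $J$ has no negative jumps, the exponential martingale inequality shows that $P(\inf_{v\le\delta}J_v<-u)\le e^{-u^2/(C\delta)}$. Apply this at $t_{i-1}$, and at the first time that $J-J_{t_{i-1}}$ exceeds $3u$. Outside a negligible event, the premise thus forces $|J_v-J_{t_{i-1}}|\le3u$ and $|X_v-X_{t_{i-1}}|\le4u$ throughout the interval. The martingale part of $R_i$ then has bracket at most $Cu^2\delta$, and the exponential inequality proves the claim.

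On the event of the claim,

$$|f(\Delta_iX)-f(\xi_i)-R_i|\le|R_i|I_{\{|\xi_i|>u\}}+2uI_{\{||\xi_i|-u|\le\epsilon\}}.$$

By Lemma 2.5 and (3.7), the sum over $i$ of the right side has expectation at most

$$C\sqrt\delta\,u^{-r/2}+C\epsilon u^{-r}=o(u^{1-r/2}).$$

So we may replace $f(\Delta_iX)-\Delta_iY$ by $f(\xi_i)-y_i$.

*Step 2. The bias.* Let $\chi_i=f(\xi_i)-y_i-f(\Delta_iJ)$. Then

$$|\chi_i|\le|y_i|I_{\{|\Delta_iJ|>u\}}+(u+|y_i|)I_{\{||\Delta_iJ|-u|\le|y_i|\}}.$$

Therefore $nE\chi_i^2\le C\delta u^{-r}+C\sqrt\delta\,u^{1-r}=o(u^{2-r})$, and only the conditional means of the $\chi_i$ matter. They equal $\int f\,(q_\theta-q_0)$ at $\theta=c_{t_{i-1}}$. By the heat equation and (3.7),

$$\frac d{d\theta}\int fq_\theta=\frac\delta2\big[xq_\theta'(x)-q_\theta(x)\big]_{-u}^{u}=-\frac{2+r}2\,\delta^2u^{-1-r}(1+o(1)).$$

Hence, uniformly in $k$,

$$\tilde Y_{t_k}-Y_{t_k}=\sum_{i\le k}f(\Delta_iJ)-\frac{2+r}2\,\delta u^{-1-r}\int_0^{t_k}c_s\,ds+o_P(e_n). \tag{3.8}$$

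*Step 3. The two terms do not cancel.* The variables $f(\Delta_iJ)$ are i.i.d. and bounded by $u$. Their variance is of exact order $\delta u^{2-r}$, by Lemma 2.5 and (3.7). Their centred and standardized partial sums thus converge in law to a Brownian motion. This and (3.8) give the upper bound.

For the lower bound we argue along subsequences. If $\delta u^{-1-r}/u^{1-r/2}\to\infty$, the integral in (3.8) dominates, and on the stated event it is not linear. If this ratio stays bounded, the standardized integral term has a bounded Lipschitz constant. A Brownian path is almost surely at positive distance from the closed set of sums of such a function and a linear one. ∎

### 3.2 The case of stochastic jump intensity

We now let $\lambda$ be random, as in the state-dependent models of Bandi and Nguyen (2003), while keeping infinite activity. Distant increments no longer share a jump law, so the symmetry behind (3.1) is lost. Moreover $Y$ depends on a compensator that the path need not determine. The path does determine

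$$X^u_t=X_t-X_0-\sum_{s\le t}\big(\Delta X_s-g(\Delta X_s)\big),$$

which is $X$ with its jumps above level $u$ removed by a smooth cutoff. Its canonical decomposition is

$$X^u_t=Y_t+\int_0^t\mathcal A_sg(0)\,ds+\int_0^t\!\!\int g(z)\,\tilde\mu(ds,dz). \tag{3.9}$$

We threshold at $p$ sampling frequencies and extrapolate to step zero:

$$T^l_t=\sum_{i\le t/(l\delta)}g\big(X_{il\delta}-X_{(i-1)l\delta}\big),\qquad \hat X^u_t=\sum_{l=1}^p(-1)^{l-1}\binom pl T^l_t .$$

Assume that $p!$ divides $n$, and let $\mathcal T$ be the set of multiples of $p!\,\delta$ in $[0,1]$.

**Theorem 3.4** *Let $u=\delta^\varpi$ with $0<\varpi<1/2$, let $p\ge1/(1-2\varpi)$, and set*

$$\phi_n=\sqrt\delta\,u^{-r/2}+\delta^{1+H}u^{-1-r}.$$

*a) For $n$ large, $\ \sup_{\mathcal P(r,H)}E\max_{t\in\mathcal T}|\hat X^u_t-X^u_t|\le C\phi_n$.*

*b) If $A$ is large enough, there is $\varepsilon_0>0$ such that*

$$\liminf_n\ \inf_{\check X}\ \sup_{\mathcal P_L(r,H)}P\big(|\check X-X^u_1|\ge\varepsilon_0\phi_n\big)\ge\tfrac13 .$$

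*In particular, for $0<\varpi<1/2$, uniformly consistent estimation of $X^u_1$ is possible if and only if $\varpi<(1+H)/(1+r)$.*

*Proof of a).* Under Assumption 2.2 we may take $\eta=\delta u^{-r}$ in Lemma 2.5, and then $\beta\le C\phi_n$. Fix $l\le p$ and an interval $(s,t]$ of length $\tau=l\delta$. Put $\epsilon=g(X_t-X_s)-(X^u_t-X^u_s)$.

*Step 1. Fluctuations.* Define

$$k(y,z)=g(y+z)-g(y)-g(z),\qquad k^*(y,z)=k(y,z)-z(g'(y)-1)I_{\{|z|\le1\}},$$

so that

$$\mathcal A_vg(y)-\mathcal A_vg(0)=\tfrac12c_vg''(y)+\int k^*(y,z)\lambda_v(z)\nu(dz). \tag{3.10}$$

If $|y|\le u/2$, then $k^*=k$; this vanishes for $|z|\le u/2$ and is at most $C|y|$ in absolute value otherwise. For every $y$ we have $|k|\le C(|z|\wedge u)$ and $|k^*|\le C(z^2\wedge1)/u$. By Lemma 2.5, for $y=X_{v-}-X_s$ or $y=S_v$,

$$E\int k(y,z)^2\nu(dz)\le C\eta,\qquad E\Big(|g''(y)|+\int|k^*(y,z)|\,\nu(dz)\Big)^2\le\frac{C\eta}{u^2}. \tag{3.11}$$

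With $x_v=X_{v-}-X_s$, Itô's formula and (3.9) give

$$\epsilon=\int_s^t(g'(x_v)-1)\,dY_v+\int_s^t\!\!\int k(x_v,z)\,\tilde\mu(dv,dz)+\int_s^t\big[\mathcal A_vg(x_v)-\mathcal A_vg(0)\big]dv .$$

Thus $E\epsilon^2\le C\delta\eta+C\delta^2\eta/u^2\le C\delta\eta$. By Doob's inequality, the partial sums of $\epsilon-E_s\epsilon$ over successive intervals have expected maximum at most $C\sqrt\eta\le C\phi_n$.

*Step 2. Conditional means.* Lemma 2.6 and (3.9) give $E_s\epsilon=e^{\tau\mathcal A_s}g(0)-\tau\mathcal A_sg(0)+R$, where

$$R=\int_s^tE_s\big[a_v(g'(S_v)-1)+(\mathcal A_v-\mathcal A_s)g(S_v)-(\mathcal A_v-\mathcal A_s)g(0)\big]dv .$$

Expand the last two terms by (3.10). Use (2.1) for the terms in $a$ and $c$, and Cauchy–Schwarz with (3.11) for the term in $\lambda$. This yields $E|R|\le C\delta\beta$, so these remainders sum to at most $C\phi_n$.

*Step 3. Expansion in the step length.* Write $\mathcal A_s=\mathcal S_s+\mathcal L_s$, where

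$$\mathcal L_sf=\int_{|z|>u/(2p)}\big(f(\cdot+z)-f\big)\lambda_s(z)\nu(dz).$$

In the norms $|f|_m=\max_{j\le m}u^j\|f^{(j)}\|_\infty$ we have

$$|g|_m\le Cu,\qquad|\mathcal L_sf|_m\le Cu^{-r}|f|_m,\qquad|\mathcal S_sf|_m\le Cu^{-2}|f|_{m+2}.$$

The operators $\mathcal L_v-\mathcal L_s$ and $\mathcal S_v-\mathcal S_s$ satisfy the same bounds with an extra factor $|c_v-c_s|+\zeta_{s,v}$.

Put $B_q(s)=\mathcal A_s^{q+1}g(0)$. Taylor's formula for the semigroup gives

$$e^{\tau\mathcal A_s}g(0)-\tau\mathcal A_sg(0)=\sum_{q=1}^{p-1}\frac{\tau^{q+1}}{(q+1)!}B_q(s)+O\big(\delta^{p+1}u^{-1-2p}\big).$$

These remainders sum to at most $C(\delta/u^2)^p/u\le C\sqrt\delta$, by the choice of $p$.

The function $g$ is linear on $[-u,u]$, and $\mathcal S_s$ involves only shifts of size at most $u/(2p)$. Therefore $\mathcal S_s^{q+1}g(0)=0$ for $1\le q<p$. Every remaining term of $(\mathcal S_s+\mathcal L_s)^{q+1}g(0)$ contains a factor $\mathcal L_s$, and so

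$$E|B_q(v)-B_q(s)|\le C\delta^Hu^{1-r-2q},\qquad s\le v\le t .$$

Replacing the Riemann sums of $\tau^qB_q$ by integrals thus costs at most $C\delta^{q+H}u^{1-r-2q}\le C\phi_n$. Altogether, with an error whose maximum over $t\in\mathcal T$ is $O(\phi_n)$ in $L^1$,

$$T^l_t-X^u_t=\sum_{q=1}^{p-1}\frac{(l\delta)^q}{(q+1)!}\int_0^tB_q(s)\,ds+O(\phi_n).$$

The weights $(-1)^{l-1}\binom pl$ sum to one and annihilate $l^q$ for $1\le q<p$. This proves a).

*Proof of b).* Take $a=0$ and $\nu(dz)=|z|^{-1-r}dz$.

*Step 1. The first term of $\phi_n$.* Let $c\equiv1$. Reveal all of $J$ except the sizes of the jumps in $[2u,3u]$, and reveal those too in intervals containing more than one. An interval with exactly one such jump $z_i$ yields the observation $\xi_i=z_i+\Delta_iW$. Since $g(z_i)=0$, the target $X_1^u$ is a known quantity minus $\sum z_i$.

The $z_i$ are conditionally independent, with densities proportional to $z^{-1-r}e^{-(\xi_i-z)^2/(2\delta)}$ on $[2u,3u]$. When $\xi_i\in[2u,3u]$, this density is at most $C/\sqrt\delta$. With probability tending to one there are at least $u^{-r}/C$ such indices. Lemma 5.2, with $l$ a small multiple of $\sqrt\delta$, gives the lower bound of order $\sqrt\delta\,u^{-r/2}$.

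*Step 2. The second term.* The ratio $\varrho=\delta^{1/2+H}u^{-1-r/2}$ of the second term to the first is a power of $n$, so we may assume $\varrho\to\infty$.

Repeat the construction in Step 2 of Theorem 3.2 with the present $u$ and $b=\varepsilon\delta^{1+H}u^{-1-r}$. Take $\chi$ supported in $[u/2,4u]$ and equal to $1$ on $[u,2u]$, and allow active jumps in all $n$ intervals. Lemma 5.1 applies because $bu^{r-1}\le\delta/u^2$, and it gives $\nu^*\le2\nu$ for large $n$.

The measure $\nu^*-\nu$ has first moment zero. Hence the increments of $W+J^*$, together with its jump sizes in each interval, are distributed as in the model with $a=0$, $c\equiv1$ and Lévy measure $(\nu+\nu^*)/2$. This model and $P_1$ both belong to $\mathcal P_L(r,H)$. By (3.6) they can be coupled so that their data coincide with probability tending to one.

With $h(z)=z-g(z)$, the two values of $X_1^u$ then differ by the sum over active jumps of $h(z+\kappa(z)N)-h(z)$. The mean of this sum is

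$$\frac\varsigma2\int h''(z)m(z)\,dz+O(b^2u^{r-1})=\frac b2(1+o(1)).$$

Its variance is at most $C\int\kappa^2d\nu\le Cbu$. This is $o(b^2)$, because $u/b=\delta^H/(\varepsilon\varrho^2)$. So in one of the two models any estimator errs by at least $b/5$ with probability at least $\frac12-o(1)$. ∎

When the intensity does not depend on the jump size, we get back the continuous path. The integrated intensity takes the place of the linear function.

**Corollary 3.5** *In the setting of Theorem 3.4 a), suppose that $\lambda_t(z)=\lambda_t$. Then*

$$E\inf_{\gamma\in\mathbb R}\max_{t\in\mathcal T}\Big|\hat X^u_t-Y_t-\gamma\int_0^t\lambda_s\,ds\Big|\le C\big(u^{1-r/2}+\delta^{1+H}u^{-1-r}\big).$$

*For $H<r/4$, the choice $\varpi=2(1+H)/(4+r)$ makes this $O(\psi_n)$. For $H\ge r/4$ and any $\varepsilon>0$, taking $\varpi$ near $1/2$ makes it $O(n^\varepsilon\psi_n)$.*

*Proof.* In (3.9), $\mathcal A_sg(0)$ is now a constant multiple of $\lambda_s$, and the martingale $\int\!\int g\,d\tilde\mu$ has variance at most $Cu^{2-r}$. Apply Doob's inequality and Theorem 3.4 a). ∎

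## 4 Conclusions

For Lévy jumps and bounded stochastic volatility, the continuous path can be recovered up to a linear function at the rate $\psi_n$, and no faster in the minimax sense. When $H\ge r/4$, the rate is the same as with known constant volatility and a known stable jump law. Ordinary thresholding does not reach it in general, but thresholding pairwise differences does. When $H<r/4$, a response of the volatility to the jumps, too brief to be seen, forces a slower rate.

Our threshold in the rough regime uses $r$ and $H$. A data-driven choice, the exact constants and the effect of microstructure noise are not treated here.

## 5 Appendix

**Lemma 5.1** *Let $\nu(x)=x^{-1-r}$ and $\gamma(x)=\sqrt b\,x^{(r-1)/2}$ for $x>0$. Let $\kappa$ be smooth and supported in a compact interval $I\subset(0,\infty)$, with $|\kappa^{(j)}(x)|\le C\gamma(x)x^{1-j}$ for $j\le5$. Suppose that $\sup_I\gamma\cdot\log n\to0$. Let $N$ be a standard normal variable conditioned on $|N|\le\log n$, with $\varsigma=EN^2$. Let $\nu^*$ be the image of $\nu$ under $z\mapsto z+\kappa(z)N$, averaged over $N$. Then for large $n$, $\nu^*=\nu$ outside $I$, and on $I$*

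$$\big|\nu^*-\nu-\tfrac\varsigma2(\kappa^2\nu)''\big|\le C\gamma^4\nu .$$

*Proof.* For $|\tau|\le\log n$, the map $z\mapsto z+\tau\kappa(z)$ is a diffeomorphism equal to the identity outside $I$. The image of $\nu$ has density

$$\nu_\tau(x)=\frac{\nu(z)}{1+\tau\kappa'(z)},\qquad x=z+\tau\kappa(z).$$

Fix $x\in I$ and put $z=xw$. Near $w=1$, the function $w\mapsto\kappa(xw)/(x\gamma(x))$ has five derivatives bounded uniformly in $x$ and $n$. By the implicit function theorem, $\nu_\tau(x)/\nu(x)=\Phi_x(\tau\gamma(x))$, where $\Phi_x$ has four uniformly bounded derivatives near $0$. Hence $|\partial_\tau^4\nu_\tau|\le C\gamma^4\nu$.

Differentiating $\int f(z+\tau\kappa(z))\nu(z)dz$ for test functions $f$ shows that $\partial_\tau^j\nu_\tau|_{\tau=0}=(-1)^j(\kappa^j\nu)^{(j)}$ for $j\le3$. Expand $\nu_\tau$ to third order, set $\tau=N$ and take expectations. The odd terms vanish, and $EN^4\le3$. ∎

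**Lemma 5.2** (Kolmogorov–Rogozin inequality; Petrov, 1995, Chapter 2) *Let $\xi_1,\dots,\xi_n$ be independent, let $0<l\le L$, and put $Q_i=\sup_xP(x\le\xi_i\le x+l)$. Then, for an absolute constant $C$,*

$$\sup_xP\Big(x\le\sum_i\xi_i\le x+L\Big)\le C\,\frac Ll\Big(\sum_i(1-Q_i)\Big)^{-1/2}.$$

## References

Aït-Sahalia, Y. and J. Jacod (2009). Estimating the degree of activity of jumps in high frequency data. *Annals of Statistics* 37, 2202–2244.

Bandi, F. and T. Nguyen (2003). On the functional estimation of jump-diffusion models. *Journal of Econometrics* 116, 293–328.

Clément, E., S. Delattre, and A. Gloter (2014). Asymptotic lower bounds in estimating jumps. *Bernoulli* 20, 1059–1096.

Csörgő, M. and L. Horváth (1988). Invariance principles for changepoint problems. *Journal of Multivariate Analysis* 27, 151–168.

Donoho, D. and I. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 277–303.

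Gatheral, J., T. Jaisson, and M. Rosenbaum (2018). Volatility is rough. *Quantitative Finance* 18, 933–949.

González Cázares, J. and J. Ivanovs (2021). Recovering Brownian and jump parts from high-frequency observations of a Lévy process. *Bernoulli* 27, 2413–2436. arXiv:2003.05363.

Jacod, J. and M. Reiss (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics* 42, 1029–1069.

Mai, H. (2014). Efficient maximum likelihood estimation for Lévy-driven Ornstein–Uhlenbeck processes. *Bernoulli* 20, 919–957.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics* 36, 270–296.

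Mancini, C. and R. Renò (2011). Threshold estimation of Markov models with jumps and interest rate modeling. *Journal of Econometrics* 160, 77–92. Statements and numbering cited here are those of the preliminary working paper.

Petrov, V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. *Bernoulli* 12, 1019–1043.

Zolotarev, V. (1986). *One-dimensional Stable Distributions*. American Mathematical Society.
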